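# Threshold Learning, Sorting and Herding in Market Entry Games with Changing Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the capacity of a market is fixed, players who correct an entry threshold after each mistake can sort themselves into a pure equilibrium. We ask whether they still do so when capacity changes, the case for which threshold learning was designed. Capacity is drawn independently each period from a density bounded above and away from zero on an interval. All players use the same fixed rule, and no initial threshold is an integer. If the interior of the interval contains three or more integers, convergence to equilibrium has probability zero at every speed of adjustment. The number three is sharp. Instead the players herd: in the limit their thresholds lie within one maximal step of each other. Thresholds driven in small steps by cumulative payoffs fail in the opposite way, with all players but at most one ignoring capacity. For uniform capacity, an even number of players and decreasing steps, a combination of the two rules has a locally stable outcome close to equilibrium.

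*Journal of Economic Literature* classification numbers: C72, C73, D83.

Keywords: Market Entry Games, Threshold Learning, Sorting, Herding.

## 1 Introduction

The number of firms that a market can support varies from week to week, as does the number of cars that a road can carry. Coordination then requires more than a division into those who enter and those who stay out. Someone must enter as soon as there is room for one, someone else as soon as there is room for two, and so on. Many market entry experiments have this form, with a new capacity announced in every period (Sundali et al., 1995; Rapoport et al., 1998). To describe behavior in them, Rapoport, Seale and Winter (2002) proposed that each subject has an entry threshold which she revises with experience.

The theory of sorting has been developed for a fixed capacity. Duffy and Hopkins (2001, 2005) argue that reinforcement learning and stochastic fictitious play lead to a pure equilibrium. Proposition 4 of their 2001 paper reaches the same conclusion for a basic threshold rule with small steps. Perepelitsa (2015) and Bou Dagher et al. (2026) study sorting through kinetic equations, again at a fixed capacity. De Sanctis and Galla (2006) allow the resource level to fluctuate, but in a minority game with a different learning model. Duffy and Hopkins remark that a changing capacity makes coordination much harder, and they hold it constant in their experiments. It does not seem to have been asked whether threshold learners would eventually sort if capacity kept changing.

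We show that they would not. Suppose that capacity is drawn from a density, bounded above and away from zero, on an interval with at least three integers in its interior. Take any common rule that moves thresholds only after mistakes, in the sense of Section 3.1. From any non-integer initial thresholds, it fails to converge to equilibrium with probability one. With one or two integers, convergence is possible.

We also identify what happens in place of sorting. The thresholds are drawn together, so that with small steps almost every period has either everyone entering or no one entering. Each player then earns less than she would by staying out permanently. Small steps, which secure sorting at a fixed capacity, here make the herding nearly complete.

The mechanism is simple. Mistaken entry is committed by players with low thresholds, who then raise them. Mistaken abstention is committed by players with high thresholds, who then lower them. Either correction uses up some of the diversity that equilibrium requires. One might expect a sufficiently diverse population to have enough in reserve, since mistakes become rare and small near equilibrium. The main work is to show that no reserve is enough.

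Two further results concern thresholds driven by the cumulative payoff rules of Duffy and Hopkins. Used alone and with small steps, these rules push thresholds apart until at most one player responds to capacity. A small amount of hypothetical reinforcement can, however, offset the contraction caused by mistakes. We prove a local result of this kind for uniform capacity, an even number of players and decreasing steps.

## 2 The Game

There are $N$ players. In period $n=1,2,\dots$ a capacity $c_n$ is announced, and each player enters ($\delta^i=1$) or stays out ($\delta^i=0$). Staying out pays $v$. Entry pays $v+r(c_n-m_n)$, where $r>0$ and $m_n$ is the number of entrants.

The capacities are independent, with a common density $p$ on $[a,b]\subseteq[1,N]$ that satisfies $0<p_0\le p\le p_1$. We write
$$K=\{k,k+1,\dots,l\}$$
for the set of integers in $(a,b)$, and assume that it is not empty. If capacity ranges over all of $[1,N]$, then $|K|=N-2$.

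### 2.1 Nash Equilibria

An outcome with $m$ entrants is a pure Nash equilibrium at capacity $c$ exactly when $m\le c\le m+1$. The distance from equilibrium is
$$R(m,c)=(m-c)^++(c-m-1)^+ .$$
If $m>c$, every entrant has made a mistake. If $c>m+1$, every player who stayed out has made one. In both cases the mistake costs $rR(m,c)$.

### 2.2 Sorting

Player $i$ has a threshold $\theta^i$ and enters if and only if $c\ge\theta^i$. Given a profile $\theta$, let $m(\theta,c)$ be the number of entrants. Let $x_1\le\dots\le x_N$ be the thresholds in increasing order. We call $j$ the *rank* of the player at $x_j$, $g_j=x_{j+1}-x_j$ the $j$th *gap*, and $\rho=x_N-x_1$ the *spread*.

A profile produces a Nash equilibrium at almost every capacity if and only if $m(\theta,c)=\lfloor c\rfloor$ on $(a,b)$. These profiles form the set
$$\mathcal E=\{\theta:\ x_{k-1}\le a,\quad x_j=j\text{ for }j\in K,\quad x_{l+1}\ge b\}.$$
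We say that the players *sort* if the distance from $\theta_n$ to $\mathcal E$ tends to zero.

## 3 Varieties of Threshold Learning

### 3.1 Learning from Mistakes

A *mistake-driven rule* is given by a step function $u(m,c)$, common to all players:
$$\theta^i_{n+1}=\begin{cases}\theta^i_n+u(m_n,c_n)&\text{if }\delta^i_n=1\text{ and }m_n>c_n,\\ \theta^i_n-u(m_n,c_n)&\text{if }\delta^i_n=0\text{ and }c_n>m_n+1,\\ \theta^i_n&\text{otherwise.}\end{cases}\tag{1}$$
We assume that $u(m,\cdot)$ is continuous on $[a,b]$, vanishes where $R$ does, and is strictly monotone on each of $\{c<m\}$ and $\{c>m+1\}$. We also assume that $u\ge\lambda R$ for some $\lambda>0$. The largest possible step is $D=\max u$.

These rules are instances of the learning direction theory of Selten and Stoecker (1986). They allow nonlinear responses, and different speeds for upward and downward revisions.

The *linear rule* has $u=\lambda R$, so that $D\le\lambda(N-1)$. With $\lambda=wr$, it is the threshold rule of Duffy and Hopkins (2001, Section 3.4). (Their equation (9) prints the upward adjustment with the opposite sign. We follow their verbal description and their proof.)

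### 3.2 Cumulative Reinforcement

Duffy and Hopkins also consider three ways to accumulate propensities for entry and for staying out. To use these when capacity changes, we let a player's threshold fall by $w>0$ times the increase in her net propensity to enter. This gives rules of the form
$$\theta^i_{n+1}=\theta^i_n+f(\delta^i_n,m_n,c_n).\tag{2}$$

Under hypothetical reinforcement, $f(\delta,m,c)=wr(m+1-\delta-c)$. Under imitation with weight $\phi$ on the experience of others, $f(1,m,c)=w(\phi v-\pi)$ and $f(0,m,c)=w(v-\phi\pi)$, where $\pi=v+r(c-m)$. Simple reinforcement is the case $\phi=0$.

Call (2) *self-reinforcing* if $f$ is bounded and measurable and, for some $\Delta>0$,
$$f(0,m,c)-f(1,m,c)\ge\Delta\qquad\text{for }1\le m\le N-1,\ c\in[a,b].$$
This difference equals $wr$ under hypothetical reinforcement and $w(1-\phi)(v+\pi)$ under imitation. So all three rules are self-reinforcing when payoffs are positive and $\phi<1$.

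### 3.3 A Hybrid

Finally, we can add hypothetical reinforcement with weight $\sigma>0$ to the linear rule, and let the step size vary:
$$\theta^i_{n+1}=\theta^i_n+\lambda_n\Big[\delta^i_n(m_n-c_n)^+-(1-\delta^i_n)(c_n-m_n-1)^++\sigma(m_n+1-\delta^i_n-c_n)\Big].\tag{3}$$
For small $\sigma$, players respond strongly to mistakes and weakly to successes. We claim no novelty for the idea that cutoffs respond to both, which is in the spirit of the descriptive model of Rapoport, Seale and Winter (2002).

## 4 Learning Dynamics

Almost surely, a mistake-driven rule started in $\mathcal E$ never moves. The first question is whether it can get there. All proofs are in the Appendix.

**Proposition 1**

*(a) Let $|K|\ge3$ and suppose that no initial threshold is an integer. Under any mistake-driven rule, the players sort with probability zero.*

*(b) Let $|K|\le2$. Under the linear rule with $\lambda\le1$, there is a nonempty open set of initial profiles from which the players sort with probability one.*

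*(c) Let capacity be uniform on $[1,N]$, with $N\ge5$, and suppose that no initial threshold is an integer. The players also sort with probability zero under the linear rule with any deterministic sequence of step sizes $\lambda_n\in(0,1/2]$.*

To see why three integers matter, note that near equilibrium gaps can only shrink. A gap that is to converge to one must therefore never fall below one. Two neighbors can manage this by approaching their targets from opposite sides. Among three neighbors, two must approach from the same side, say from below. The lower of the two is at least as far from her target, so sooner or later she corrects her threshold several times before the other moves. The gap between them then drops below one, and small corrections cannot reopen it.

The next result describes the only alternative to sorting.

**Proposition 2** *Under any mistake-driven rule and from any initial profile, with probability one either the players sort or*
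$$\limsup_{n\to\infty}\rho_n\le D.\tag{4}$$
*In particular, if $|K|\ge3$ and no initial threshold is an integer, then (4) holds with probability one.*

We call (4) *herding*. It arises even though no player imitates another or has any wish to conform. To state its cost, define $\theta^*\in(a,b)$ by
$$\int_a^{\theta^*}(c-1)p(c)\,dc=\int_{\theta^*}^b(N-c)p(c)\,dc.\tag{5}$$
At this common cutoff, the regret from empty markets equals the regret from full ones. It is an impulse balance point in the sense of Selten et al. (2005).

**Corollary 1** *Under the assumptions of Proposition 1(a), the following hold with probability one. The periods in which some players enter and others do not have upper frequency at most $p_1D$. Under the linear rule with $\lambda\le1$, every limit point of a player's average payoff is within $C\sqrt\lambda$ of*
$$\pi^*=v-r\int_{\theta^*}^b(N-c)p(c)\,dc<v,$$
*where $C$ does not depend on $\lambda$.*

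For the linear rule with uniform capacity on $[1,N]$, we have $p_1D\le\lambda$. Play is then unanimous in a long-run fraction of at least $1-\lambda$ of periods, for every $N\ge5$.

These are asymptotic results. The next one shows that much of the collapse can occur on the ordinary time scale of learning, which is $1/\lambda$.

**Proposition 3** *Let $[a,b]=[1,N]$, let all initial thresholds lie in $[1,N]$, and consider the linear rule with $\lambda(N-1)\le1/2$. Fix $\eta\in(0,1/4]$. Let $J$ be the length of the longest run of consecutive initial gaps that exceed $1-2\eta$. Then the expected number of periods before the spread falls below $J+2+2\eta$ is at most $2N^3/(\lambda p_0\eta^2)$.*

For example, compress the equilibrium profile $(1,\dots,N)$ by an arbitrarily small amount. Then $J=0$ for small $\eta$, and the spread falls from nearly $N-1$ to about two.

Or draw the initial thresholds independently and uniformly from $[1,N]$, and take $\eta=1/4$. Any $j$ given gaps all exceed $1/2$ with probability $(1-j/(2N-2))^N\le e^{-j/2}$. Hence $J<4\log N$ with probability at least $1-1/N$.

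Cumulative reinforcement has the opposite defect.

**Proposition 4** *Suppose that players use a self-reinforcing rule with $\sup|f|\le(b-a)/2$, and that their initial thresholds are distinct. With probability one, there is a $j$ such that $m_n\in\{j,j+1\}$ for all large $n$. All players but at most one eventually take the same action in every period.*

That self-reinforcing thresholds create specialists is familiar from models of insect colonies (Theraulaz et al., 1998). At a fixed capacity, permanent roles are what equilibrium requires. At a changing capacity they prevent entry from following the market.

The hybrid rule sets the two forces against each other. For even $N$ and small $\sigma$, define
$$\varepsilon_{N/2}=\sigma+\sqrt{\sigma^2+\sigma},\qquad \varepsilon_j=\sigma+\sqrt{\sigma^2+2\sigma(1-\varepsilon_{j+1})}\quad(2\le j<N/2).\tag{6}$$
For $2\le j\le N/2$, put $x_j^\sigma=j-\varepsilon_j$ and $x^\sigma_{N+1-j}=N+1-j+\varepsilon_j$.

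**Proposition 5** *Let $N\ge4$ be even, let capacity be uniform on $[1,N]$, and let players use (3) with $\sigma>0$ sufficiently small given $N$. For every $\alpha>0$ there is a $\beta>0$ with the following property. Suppose that $\sum\lambda_n=\infty$ and $\sum\lambda_n^2<\beta$, and that initially $x_1\le0$, $x_N\ge N+1$ and $|x_j-x_j^\sigma|<\beta$ for $1<j<N$. Then, with probability at least $1-\alpha$, the lowest player always enters, the highest never does, and $x_j\to x_j^\sigma$ for $1<j<N$. The limiting behavior is a Nash equilibrium outside a set of capacities of probability less than $\sqrt{2\sigma}$.*

Unlike Propositions 1(a), 2 and 4, this result is local. We do not know whether the hybrid rule reaches this outcome from distant initial profiles.

## 5 Predictions and Hypotheses

Table 1 compares three patterns of play. It uses the parameters $N=6$, $v=8$ and $r=2$ of Duffy and Hopkins, but with capacity uniform on $[1,6]$.

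**Table 1: Benchmark Patterns**

| Pattern | Entrants at capacity $c$ | Share of Nash periods | Mean payoff |
|---|---|---|---|
| Sorting | $\lfloor c\rfloor$ | 1 | 8.50 |
| Herding (linear rule, $\lambda\to0$) | 0 if $c<3.5$, otherwise 6 | 0 | 6.75 |
| Permanent roles, three entrants | 3 | 0.2 | 8.50 |

Learning from mistakes and cumulative reinforcement both predict sorting at a fixed capacity. A changing capacity separates them.

**Hypothesis 1** *If subjects revise thresholds in small common steps, and only after mistakes, then entry will come to jump from none to all over a narrow range of capacities.*

**Hypothesis 2** *If their thresholds follow cumulative payoffs in small steps, then entry will become nearly independent of capacity.*

**Hypothesis 3** *If they settle at the outcome of Proposition 5, then entry will track capacity, with slight excess entry at low capacities and slightly too little at high ones.*

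The third pattern agrees qualitatively with the experimental record summarized by Camerer et al. (2004), although other models also predict it.

## 6 Conclusions

Sorting under a fixed capacity does not imply sorting under a changing one. Once capacity ranges continuously across three integers, a common mistake-driven rule almost surely fails to reach equilibrium from non-integer thresholds, and it draws the thresholds together. Lasting coordination in such markets needs some force that keeps players different, and a weak response to success is one candidate.

We have not treated player-specific speeds of adjustment or noisy choice. Our almost sure results also require capacity to have a density, whereas experiments use a finite list of values. The contraction property in Lemma 1 below holds for every sequence of capacities.

## Appendix

Let $\mathcal F_n$ be the history before $c_n$ is drawn. We use standard martingale theory (Williams, 1991), and in particular two results of Lévy. The *conditional Borel–Cantelli lemma* says that, almost surely, events $A_n\in\mathcal F_{n+1}$ occur infinitely often if and only if $\sum\Pr(A_n\mid\mathcal F_n)=\infty$. The *zero–one law* says that $\Pr(A\mid\mathcal F_n)\to1_A$ almost surely for any event $A$ determined by the capacities.

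The *mirror image* of the model replaces $c$ by $N+1-c$ and $\theta^i$ by $N+1-\theta^i$. Apart from ties, which have probability zero, it exchanges entry with staying out. It preserves $R$ and each class of rules.

**Lemma 1** *Under a mistake-driven rule, $\max\{|\theta^i_n-\theta^j_n|,D\}$ is nonincreasing for every pair of players. If their distance in period $n$ exceeds $D$, they have been in the same order in all earlier periods. The sequence $\theta_n$ is bounded.*

**Proof:** Suppose that $\theta^i_n\le\theta^j_n$. If the two players act alike, they move alike. Otherwise $i$ enters and $j$ stays out, and $\theta^j-\theta^i$ falls by $u(m_n,c_n)\in[0,D]$. Either the order is kept and the distance does not grow, or the new distance is at most $D$. This proves the first two claims and bounds the spread.

No threshold rises while $x_1>b$, so $x_1(n)\le\max\{x_1(1),b+D\}$. Likewise $x_N(n)\ge\min\{x_N(1),a-D\}$. ∎

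**Proof of Proposition 1:** Set $t_{k-1}=a$, $t_j=j$ for $j\in K$, and $t_{l+1}=b$. Let $e_j=x_j-t_j$, and let $\eta=\frac12\min\{k-a,b-l\}\le\frac12$. Write $s_n=u(m_n,c_n)$.

*(a)* Given $\theta_n$, each coordinate of $\theta_{n+1}$ is, on each of finitely many intervals of capacities, either unchanged or strictly monotone in $c_n$. By induction, almost surely no threshold is ever an integer.

Call a profile *orderly* if
$$e_{k-1}\le e_k\le\dots\le e_{l+1}\qquad\text{and}\qquad|e_j|<\eta\ \text{ for }j\in K.\tag{7}$$
Call period $n$ orderly if $\theta_n$ is orderly and $s_n<\eta$. In such a period the gaps $g_{k-1},\dots,g_l$ are at least $2\eta$, so the players with ranks in $K$ keep their ranks.

*Step 1: if the players sort, all late periods are orderly.* An upward move requires $m_n>c_n\ge a$, so $m_n\ge k$. Hence
$$x_k(n+1)\ge\min\{x_k(n)+s_n,\ x_{k+1}(n)\}.$$
Since $x_k\to k$ and $x_{k+1}\to k+1$, the upward steps tend to zero. By the mirror argument, so do the downward steps.

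For $k-1\le j\le l$, sorting implies $\liminf g_j\ge t_{j+1}-t_j>0$. So eventually $s_n<g_j(n)$. From then on no player crosses this gap and no distance across it grows, so $g_j$ is nonincreasing. Therefore $g_j\ge t_{j+1}-t_j$, that is, $e_j\le e_{j+1}$, in all late periods. The remaining conditions follow from $e_j\to0$ for $j\in K$ and $s_n\to0$.

*Step 2: from any orderly profile with $e_{k+1}\neq0$, a period that is not orderly eventually occurs with probability at least some fixed $\kappa>0$.*

If $e_{k+1}>0$, then $e_{l-1}>0$, because $l-1\ge k+1$. This is where $|K|\ge3$ is needed. Passing to the mirror image if necessary, we may therefore assume $e_{k+1}=-\varepsilon<0$. Write $e_k=-z\varepsilon$, where $z\ge1$.

Call a draw *bad* if it moves the player of rank $k+1$. We follow the process until there is a bad draw or a period that is not orderly. During this time $\varepsilon$ is constant.

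Neither rank $k$ nor rank $k+1$ can move down. Such a move would require $m\le k$ and $m+1<c<x_{m+1}$. This is impossible, since (7) gives $x_{k+1}<k+1$, $x_k<k$ and $x_{k-1}<a$. In particular, $z$ is nonincreasing.

A bad draw must therefore have $m\ge k+1$ and $x_m\le c<m$. If $m\le l$, then (7) puts $c$ in $[m-\varepsilon,m)$. If $m>l$, it puts $c$ in $[b-\varepsilon,b]$. So a bad draw has probability at most $Np_1\varepsilon$ in each period.

Call a draw *good* if $c\in[x_k,x_k+z\varepsilon/2]$. This interval lies in $(a,k)$, so a good draw has probability at least $p_0z\varepsilon/2$. It produces exactly $k$ entrants and a step of at least $\lambda z\varepsilon/2$. Thus it is not bad. Unless the step is at least $\eta$, it replaces $z$ by at most $qz$, where $q=\max\{1-\lambda/2,1/2\}$.

Say that the process is at level $h\ge0$ when $q^{-h}\le z<q^{-h-1}$. At level $h$, a bad draw is at most $Cq^h$ times as likely as a good one, where $C=2Np_1/p_0$. A good draw lowers the level or ends the run of orderly periods. At level 0 it must do the latter, since $z<1$ violates (7).

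The stay at level $h$ is almost surely finite, and it ends without a bad draw with probability at least $(1+Cq^h)^{-1}$. Each level is visited at most once. So the claim holds, whatever $\varepsilon$ and $z$ are, with
$$\kappa=\prod_{h\ge0}(1+Cq^h)^{-1}>0.$$

*Step 3.* Let $H_{n_0}$ be the event that all periods from $n_0$ on are orderly. By Step 2, $\Pr(H_{n_0}\mid\mathcal F_n)\le1-\kappa$ almost surely for $n\ge n_0$. The zero–one law gives $\Pr(H_{n_0})=0$. By Step 1, sorting has probability zero.

*(b)* Take $x_{k-1}<a-\eta$, $-\eta<e_k<0$ and $x_{l+1}>b+\eta$. If $l=k+1$, take also $0<e_l<\eta$.

Mistakes occur only for $c\in[x_k,k)$ and, if $l=k+1$, for $c\in(l,x_l)$. The first kind raises ranks $1,\dots,k$ by at most $|e_k|$. The second lowers ranks $l,\dots,N$ by at most $e_l$. So the errors of the ranks in $K$ move monotonically toward zero. The other players move less than $\eta$ in total and stay outside $[a,b]$.

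If one of these errors had a nonzero limit, steps bounded away from zero would occur infinitely often, by the conditional Borel–Cantelli lemma. This is impossible, so the players sort.

*(c)* Here $t_j=j$ for all $j$, $\eta=1/2$ and $p=1/(N-1)$. Step 1 and the absence of integer thresholds are unaffected by varying step sizes. Start from an orderly profile in period $n_0$, and stop at the first profile that is not orderly. Before then, all steps are smaller than $\eta$.

As before, we may assume $e_3<0$. Let $j\ge3$ be the highest rank with $e_j<0$, and write $e_j=-\varepsilon$ and $e_{j-1}=-z\varepsilon$.

An upward move with $m$ entrants requires $e_m<0$, and a downward move requires $e_{m+1}>0$. So rank $j+1$, if there is one, moves only downward and by less than $e_{j+1}$. Ranks $j-1$ and $j$ move in only two ways, where $U$ is uniform on $(0,1)$:

- With probability $p\varepsilon$, both rise by $\lambda_n\varepsilon U$. Then $z-1$ is divided by $1-\lambda_nU$.
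- With probability $pz\varepsilon$, rank $j-1$ rises by $\lambda_nz\varepsilon U$ and rank $j$ stays put. Then $z$ is multiplied by $1-\lambda_nU$.

In particular, $j$ does not change. Since $1-\lambda_nU\ge1/2$,
$$E[z_{n+1}-z_n\mid\mathcal F_n]\le p\lambda_n\varepsilon_n\left(z_n-1-\tfrac12z_n^2\right)\le-\tfrac12p\lambda_n\varepsilon_n.$$
The stopped process $z_n$ is nonnegative, so the sum of $\lambda_n\varepsilon_n$ up to the stopping time has finite expectation.

The increments of $-\log\varepsilon_n$ are nonnegative and have conditional mean at most $p\lambda_n\varepsilon_n$. Their sum is thus almost surely finite. So if the process never stops, $\varepsilon_n$ stays away from zero and the players do not sort. Step 1 completes the proof. ∎

Let $T(\theta,c)$ be the profile that follows $\theta$ under (1) when capacity is $c$. Let $\Omega$ be the set of limit points of $(\theta_n)$.

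**Lemma 2** *With probability one, $T(\theta,c)\in\Omega$ for every $\theta\in\Omega$ and every $c\in(a,b)$ that is not a coordinate of $\theta$.*

**Proof:** Consider open boxes $B,B'\subset\mathbb R^N$ and open intervals $I\subset(a,b)$, all with rational endpoints, such that $T(B\times I)\subseteq B'$. There are countably many such triples. By the conditional Borel–Cantelli lemma, almost surely for all of them, $B'$ is visited infinitely often if $B$ is.

The map $T$ is continuous at any $(\theta,c)$ as in the statement, because $m$ is locally constant there. So every rational box $B'$ around $T(\theta,c)$ belongs to a triple with $\theta\in B$, and is visited infinitely often. ∎

**Proof of Proposition 2:** Fix a path on which Lemma 2 holds and (4) fails. By Lemma 1 the spread decreases to a limit $L>D$. Moreover, some fixed pair of players is at distance $L$ throughout $\Omega$, and so occupies $x_1$ and $x_N$ there. It suffices to show that $\Omega\subseteq\mathcal E$.

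For $\theta\in\Omega$, put $I(\theta)=(a,b)\cap(x_1,x_N)$. A mistake at a capacity in $I(\theta)$ would strictly reduce the distance between the extreme pair. By Lemma 2 this cannot happen, except possibly at the coordinates of $\theta$. By right-continuity,
$$m(\theta,c)=\lfloor c\rfloor\qquad\text{for all }c\in I(\theta).\tag{8}$$
If $x_1\le a$ and $x_N\ge b$, this says that $\theta\in\mathcal E$. By symmetry, it remains to exclude $x_1>a$.

Call $\theta\in\Omega$ *movable* if $\theta+t\mathbf 1\in\Omega$ for all $t$ near zero, where $\mathbf 1=(1,\dots,1)$. If $\theta$ is movable, then $I(\theta)$ contains no integer. Indeed, by (8), such an integer would be a coordinate of $\theta+t\mathbf 1$ for every small $t$.

Suppose that $\theta\in\Omega$ has $x_1>a$. At any $c\in(a,\min\{b,x_1\})$ nobody enters, so $T(\theta,c)=\theta-u(0,c)\mathbf 1$. This profile is movable, by Lemma 2 and because $u(0,\cdot)$ is continuous and strictly monotone. If it has $x_1\ge k$, repeat the operation with $c=(a+k)/2$. After finitely many steps we obtain a movable translate of $\theta$ with $a-D<x_1<k$.

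For this translate, $x_N=x_1+L>a$. So $I$ is a nonempty interval whose left endpoint is below $k$. It contains no integer, and $k<b$, so $x_N\le k$. Letting $c\uparrow x_N$ in (8) shows that exactly $k-1$ players have thresholds strictly below the maximum.

This translate also has $x_N<b$. The mirror argument then gives a further translate in which exactly $l$ players have the minimum threshold. Translation changes neither count, and every player at the minimum is below the maximum. Hence $l\le k-1$, a contradiction. ∎

**Proof of Corollary 1:** Given $\mathcal F_n$, play fails to be unanimous with probability at most $p_1\rho_n$. The first claim follows from (4) and the strong law for bounded martingale differences.

For the second, let
$$G(y)=E\big[(N-c)1_{\{c\ge y\}}-(c-1)1_{\{c<y\}}\big].$$
This function is constant on each side of $[a,b]$, has derivative $-(N-1)p$ almost everywhere on $[a,b]$, and satisfies $G(a)>0>G(b)$. Its unique zero is $\theta^*$. On any bounded set, $(y-\theta^*)G(y)\le-\gamma(y-\theta^*)^2$ for some $\gamma>0$. The bound on thresholds in the proof of Lemma 1 is uniform in $\lambda\le1$.

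The expected change in $\theta^i_n$ is $\lambda G(\theta^i_n)+O(\lambda\rho_n)$. So $V_n=(\theta^i_n-\theta^*)^2$ satisfies
$$E[V_{n+1}-V_n\mid\mathcal F_n]\le-2\gamma\lambda V_n+O(\lambda\rho_n+\lambda^2).$$
Sum over $n$, and use the strong law together with $\limsup\rho_n\le\lambda(N-1)$. The upper time average of $V_n$ is then $O(\lambda)$.

Player $i$'s conditional expected payoff is $\pi^*+O(\rho_n+\sqrt{V_n})$. The Cauchy–Schwarz inequality and the strong law give the result. ∎

**Proof of Proposition 3:** As $\lambda\le1$, a raised threshold is at most $m_n$ and a lowered one is at least $m_n+1$. So thresholds remain in $[1,N]$.

Also $D\le1/2\le1-2\eta$. If $g_j(n)>1-2\eta$, then Lemma 1, applied to every pair across this gap, gives $g_j(1)>1-2\eta$. So there are never $J+1$ consecutive gaps of this size.

Suppose that $\rho_n\ge J+2+2\eta$. Then $[x_1+\eta,x_N-\eta]$ contains $J+2$ consecutive integers. By the previous paragraph, one of them, say $j$, has $|x_j-j|\ge\eta$.

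If $x_j\le j-\eta$, consider $c\in[j-\eta,j-\eta/2]$. If $x_j\ge j+\eta$, consider $c\in[j+\eta/2,j+\eta)$. In either case $0<m<N$ and $R\ge\eta/2$. The distance between the extreme players then falls by at least $\lambda\eta/2$ and remains above $D$.

Let $\Phi=\sum_{i<i'}\max\{|\theta^i-\theta^{i'}|,D\}$. Each term is nonincreasing, so $\Phi$ falls in expectation by at least $\lambda p_0\eta^2/4$ in every period with $\rho_n\ge J+2+2\eta$. Since $0\le\Phi\le N^3/2$, the bound follows. ∎

**Proof of Proposition 4:** Ranks never change. The gap $g_j$ grows by at least $\Delta$ when $m_n=j$, and is otherwise constant. Fix $1\le j\le N-1$, and let $A$ be the event that $m_n<j$ infinitely often and $m_n>j$ infinitely often. It suffices to show that $\Pr(A)=0$.

First, $g_j\to\infty$ almost surely on $A$. Put $B=(b-a)/2$ and $\gamma=\min\{g_j(1),B\}$. Call a profile *low* if $x_{j+1}<a+\gamma$ and *high* if $x_j>b-\gamma$. It is not low when $m_n<j$, and not high when $m_n>j$. A low profile has $x_j<a$, so one step cannot take the process from low to high or back.

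On $A$, therefore, the profile is infinitely often neither low nor high. In each such period $m_n=j$ has probability at least $p_0\gamma$. The conditional Borel–Cantelli lemma gives $g_j\to\infty$.

Next, $Ef(0,j,c)-Ef(1,j,c)\ge\Delta$, so either $Ef(1,j,c)<0$ or $Ef(0,j,c)>0$. By symmetry assume the former. Say that a *passage* begins in period $n$ if $x_{j+1}(n-1)\le b<x_{j+1}(n)$ and $x_j(n)\le a$. It lasts as long as $x_j\le a$ and $x_{j+1}>b$.

During a passage $m_n=j$, so $x_j$ is a random walk with bounded increments and negative mean. For some $\kappa>0$, such a walk ever rises by $y$ with probability at most $e^{-\kappa y}$. The $h$th passage begins with $g_j\ge(h-1)\Delta$, and hence with $x_j\le b+B-(h-1)\Delta$. The probabilities that successive passages end with $x_j>a$ are thus summable, and almost surely only finitely many do.

On $A$, however, both $x_{j+1}\le b$ and $x_j>a$ occur infinitely often. Once $g_j>b-a+B$, every transition from the first condition to the second includes such a passage. Hence $\Pr(A)=0$. ∎

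**Proof of Proposition 5:** Label the players by their initial ranks. Put $e_j=\theta^j-j$ for $1<j<N$, and $e_1=e_N=0$. Consider the region where $\theta^1<1$, $\theta^N>N$, $-\frac12<e_j<0$ for $2\le j\le N/2$, and $0<e_j<\frac12$ for $N/2<j<N$.

In this region player $j$ enters with probability $(N-j-e_j)/(N-1)$. Mistakes occur only when $c$ lies between $j$ and $j+e_j$ for some $j$. Integrating (3) shows that the expected motion of player $i$ is $\lambda_nF_i(e)/(N-1)$, where
$$F_i(e)=\frac12\sum_{i\le j\le N/2}e_j^2-\frac12\sum_{N/2<j\le i}e_j^2+\sigma\Big(i-\frac{N+1}2-\sum_{j\ne i}e_j\Big).$$

At the point $e^\sigma$ corresponding to $x^\sigma$, we have
$$F_{N/2}=\tfrac12\varepsilon_{N/2}^2-\sigma\varepsilon_{N/2}-\tfrac12\sigma,\qquad F_i-F_{i+1}=\tfrac12\varepsilon_i^2-\sigma\varepsilon_i-\sigma(1-\varepsilon_{i+1})\quad(2\le i<N/2).$$
These vanish by (6). By symmetry, $F_i(e^\sigma)=0$ for all $1<i<N$. Moreover $F_1=-F_N=-\sigma(1-\varepsilon_2)<0$ there.

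As $\sigma\to0$, $\varepsilon_{N/2}/\sqrt\sigma\to1$ and $\varepsilon_j/\sqrt\sigma\to\sqrt2$ for $j<N/2$. So for small $\sigma$ the point $e^\sigma$ lies in the region. The probability of a mistake there is $2\sum_j\varepsilon_j/(N-1)<\sqrt{2\sigma}$.

The Jacobian of $(F_2,\dots,F_{N-1})$ at $e^\sigma$, divided by $\sqrt\sigma$, converges to a block diagonal matrix with two triangular blocks. The diagonal entries of this matrix are $-1$ or $-\sqrt2$. Hence, for small $\sigma$, all eigenvalues of the Jacobian have negative real part.

We can therefore choose a positive definite quadratic form $V$ in $e-e^\sigma$ and constants $\bar V,\gamma>0$ with the following properties on $\{V<\bar V\}$: the restrictions on $e$ hold, $F_1<0<F_N$, and $\nabla V\cdot F\le-(N-1)\gamma V$.

Let $\tau$ be the first period in which $V\ge\bar V$, $\theta^1\ge1$ or $\theta^N\le N$. Steps are $O(\lambda_n)$, so for $n<\tau$,
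$$E[V_{n+1}\mid\mathcal F_n]\le(1-\gamma\lambda_n)V_n+C\lambda_n^2.\tag{9}$$
Thus $V_{n\wedge\tau}+C\sum_{h\ge n}\lambda_h^2$ is a nonnegative supermartingale with initial value $O(\beta)$. The probability of stopping with $V\ge\bar V$ is therefore $O(\beta)$.

Before $\tau$, each outer threshold moves by an outward drift plus a martingale of total variance $O(\beta)$. By Kolmogorov's inequality, it moves inward by one with probability $O(\beta)$. So $\Pr(\tau=\infty)\ge1-\alpha$ for small $\beta$.

On this event, (9) implies that almost surely $V_n$ converges and $\sum\lambda_nV_n<\infty$. Since $\sum\lambda_n=\infty$, the limit is zero. ∎
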